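# A short proof of strong duality in infinite dimensional linear programming under transversality

Claude

*Autonomous unpublished manuscript*

We consider feasible staircase linear programs with infinitely many bounded variables and absolutely summable costs. For uniformly bounded constraint data, and assuming weak duality, Romeijn, Smith and Bean showed that a limit of finite horizon dual optima whose prices tend to zero is dual optimal and attains the primal minimum. We prove their theorem in full by a single exchange argument in the finite horizon dual, without complementary slackness or summation by parts. The only tools are finite dimensional linear programming duality and compactness. Their application to production planning is also recovered.

*Key words:* Infinite dimensional linear program, strong duality, transversality, principle of optimality.

## 1. Introduction

This note concerns the staircase linear program

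$$\text{(P)}\qquad \min\ C(x)=\sum_{i=1}^{\infty}c_i'x_i$$

subject to

$$A_{11}x_1\ge b_1,$$

$$A_{i,i-1}x_{i-1}+A_{ii}x_i\ge b_i\quad(i=2,3,\dots),$$

$$0\le x_i\le u_i\quad(i=1,2,\dots),$$

together with the dual obtained by transposition,

$$\text{(D)}\qquad \max\ B(y)=\limsup_{N\to\infty}\sum_{i=1}^{N}(b_i'y_{i1}-u_i'y_{i2})$$

subject to

$$A_{ii}'y_{i1}+A_{i+1,i}'y_{i+1,1}-y_{i2}\le c_i\quad(i=1,2,\dots),$$

$$y_i=(y_{i1},y_{i2})\ge 0\quad(i=1,2,\dots).$$

Here $c_i,u_i,x_i,y_{i2}\in\mathbb R^{n_i}$, $b_i,y_{i1}\in\mathbb R^{m_i}$ and $A_{ij}\in\mathbb R^{m_i\times n_j}$. We call the index $i$ a period and the entries of $y_{i1}$ its prices.

The main theorem of Romeijn, Smith and Bean (1992, Theorem 4.3) assumes uniformly bounded constraint data and weak duality. It states that if a limit of finite horizon dual optima has prices tending to zero, then that limit solves (D) and its value is the minimum of (P). We give a simpler proof under the same hypotheses.

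Finite horizon approximation of such programs was studied by Grinold (1977) and Schochetman and Smith (1989, 1992), among others. Romeijn, Smith and Bean use it in three steps. They extract primal and dual limits along a common sequence of horizons, carry three families of complementary slackness equations to the limit, and sum these equations by parts to compare the two objectives.

Later work has mostly varied the setting. Romeijn and Smith (1998) give necessary and sufficient conditions for strong duality under a regularity condition. Ghate (2015) chooses sequence spaces in which weak duality and complementary slackness are immediate. Rademacher, Toriello and Vielma (2016) derive complementary slackness from truncations of packing and covering programs, and Lahiri (2026) treats a one-dimensional state under a transversality condition. For a different class of programs, Demaine, Fekete and Gal (2006) pass to the limit directly in the equality of the finite optimal values. For (P) and (D) that passage can fail, as Remark (c) below shows.

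Our proof compares two *dual* solutions. We take an optimum for a long horizon and overwrite its first $M$ periods with an optimum for horizon $M$. Only the constraint of period $M$ can be violated, and raising $y_{M2}$ repairs it. The original first $M$ periods therefore fell short of the optimal value for horizon $M$ by at most the cost of the repair. Transversality makes this cost vanish as $M\to\infty$. This one observation replaces the common subsequence, the slackness equations and the summation by parts.

The ingredients have precedents. Exchanging an initial segment is the argument behind Bellman's (1957) principle of optimality, and is familiar in infinite horizon problems (see Halkin, 1974). Romeijn, Smith and Bean themselves use the multipliers $y_{i2}$ to extend a finite dual optimum to a feasible solution of (D), in the proof of their Theorem 3.2. We know of no earlier proof of the strong duality theorem by this exchange.

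The standing assumptions are those of the original paper.

**Assumption A.** (P) has a feasible solution. In particular, $u_i\ge0$ for all $i$.

**Assumption B.** $\sum_{i=1}^\infty\max\{|c_i'x_i|:0\le x_i\le u_i\}<\infty$.

Section 2 introduces the truncations and constructs the primal solution. Section 3 gives the exchange argument and the theorem. Section 4 treats production planning and is not needed for the main proof.

## 2. Mathematical preliminaries

Let $X$ and $Y$ be the feasible regions of (P) and (D). *Weak duality* means that $B(y)\le C(x)$ for all $x\in X$ and $y\in Y$. Convergence of solutions is always coordinatewise. We write $v^+$ for the componentwise positive part of a vector $v$, and $e$ for a vector of ones.

The program (P($N$)) minimizes $\sum_{i=1}^N c_i'x_i$ subject to the constraints of periods $1,\dots,N$ of (P). Its linear programming dual is

$$(\text{D}(N))\qquad \max\ B(y;N)=\sum_{i=1}^{N}(b_i'y_{i1}-u_i'y_{i2})$$

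subject to

$$A_{ii}'y_{i1}+A_{i+1,i}'y_{i+1,1}-y_{i2}\le c_i\quad(i=1,\dots,N-1),$$

$$A_{NN}'y_{N1}-y_{N2}\le c_N,$$

$$y_i\ge0\quad(i=1,\dots,N).$$

We use the classical duality theorem: if a finite linear program has an optimal solution, then so does its dual, and the optimal values agree (Schrijver, 1986, Section 7.4). The feasible region of (P($N$)) is compact, and it is nonempty by Assumption A. Hence (P($N$)) and (D($N$)) attain a common optimal value, which we denote by $V(N)$.

Let $Y^*(N)$ be the set of optimal solutions of (D($N$)). Let $Y^*(\infty)$ be the set of their accumulation points. Thus $y\in Y^*(\infty)$ if there are $N_k\to\infty$ and $y^k\in Y^*(N_k)$ with $y_i^k\to y_i$ for every $i$.

Each constraint of (P) or (D) involves finitely many variables and appears unchanged in all sufficiently long truncations. Limits of feasible solutions of ever longer truncations are therefore feasible. In particular, $Y^*(\infty)\subseteq Y$.

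The only fact needed about (P) is a standard part of value convergence (Schochetman and Smith, 1989, 1992). We include its proof.

**Lemma 2.1.** *There is an $x^*\in X$ with $C(x^*)=\liminf_{N\to\infty}V(N)$.*

**Proof.** Extend an optimal solution of (P($N$)) by zeros to a point $x^N$ of $K=\prod_i[0,u_i]$, so that $C(x^N)=V(N)$. The set $K$ is sequentially compact, and $C$ is continuous on $K$ because its series converges uniformly by Assumption B. Choose a subsequence along which $V(N)$ tends to its lower limit and $x^N$ converges. The limit $x^*$ is feasible and has the stated value. $\square$

## 3. Strong duality

The cost of the repair described in the introduction is

$$\tau_M(y)=u_M'\,(A_{M+1,M}'\,y_{M+1,1})^+ .$$

**Lemma 3.1.** *For every $y\in Y^*(\infty)$ and every $M\ge1$,*

$$B(y;M)\ \ge\ V(M)-\tau_M(y).\tag{1}$$

**Proof.** Both sides of (1) are continuous functions of $y_1,\dots,y_{M+1}$, so it suffices to prove (1) for $y\in Y^*(N)$ with $N>M$. Take $z\in Y^*(M)$, put $r=(A_{M+1,M}'y_{M+1,1})^+$, and form

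$$\hat y=\bigl(z_1,\dots,z_{M-1},\ (z_{M1},\,z_{M2}+r),\ y_{M+1},\dots,y_N\bigr)\ge0 .$$

The constraints of (D($N$)) hold at $\hat y$ in periods $i<M$ because they hold at $z$, and in periods $i>M$ because they hold at $y$. In period $M$,

$$A_{MM}'z_{M1}+A_{M+1,M}'y_{M+1,1}-(z_{M2}+r)\ \le\ A_{MM}'z_{M1}-z_{M2}\ \le\ c_M .$$

So $\hat y$ is feasible, and the optimality of $y$ gives $B(y;N)\ge B(\hat y;N)$. Cancelling the common terms with $i>M$ leaves

$$B(y;M)\ \ge\ B(z;M)-u_M'r\ =\ V(M)-\tau_M(y).\qquad\square$$

The theorem now follows by letting $M\to\infty$.

**Theorem 3.2** (Romeijn, Smith and Bean, 1992, Theorem 4.3). *In addition to Assumptions A and B, suppose that:*

(i) *there are finite constants with $(u_i)_j\le\bar u$, $(A_{i+1,i})_{kl}\le\bar a$, $m_i\le\bar m$ and $n_i\le\bar n$ for all $i,j,k,l$;*

(ii) *weak duality holds;*

(iii) *$y^*\in Y^*(\infty)$ satisfies the transversality condition $\lim_{i\to\infty}y^*_{i1}=0$.*

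*Then $y^*$ is optimal for* (D), *and* (P) *has an optimal solution $x^*$ with $C(x^*)=B(y^*)$.*

**Proof.** We may take $\bar a\ge0$. Since $y^*\ge0$, conditions (i) and (iii) give

$$0\le\tau_M(y^*)\le\bar n\,\bar u\,\bar a\;e'y^*_{M+1,1}\longrightarrow0 .\tag{2}$$

Let $x^*\in X$ be given by Lemma 2.1, and recall that $y^*\in Y$. By (1), (2) and weak duality,

$$C(x^*)=\liminf_{M\to\infty}V(M)\ \le\ \liminf_{M\to\infty}B(y^*;M)\ \le\ B(y^*)\ \le\ C(x^*).\tag{3}$$

Hence $B(y^*)=C(x^*)$, and by weak duality both solutions are optimal. $\square$

Equality throughout (3) also shows that the dual objective series converges at $y^*$.

**Remarks.** (a) As in the original paper, condition (ii) is automatic if $A_{i+1,i}\ge0$ for all large $i$. Indeed, let $x\in X$ and $y\in Y$. For large $N$ the first $N$ periods of $y$ are feasible for (D($N$)), because the omitted term $A_{N+1,N}'y_{N+1,1}$ is nonnegative. Thus $B(y;N)\le V(N)\le\sum_{i=1}^N c_i'x_i$, and we let $N\to\infty$.

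(b) Conditions (i) and (iii) enter only through (2). The proof therefore covers the other variant in the original paper, where $m_i$ may be unbounded and $e'y^*_{i1}\to0$. More generally, (i) and (iii) may be replaced by the single requirement that $y^*\in Y^*(\infty)$ satisfy $\liminf_M\tau_M(y^*)=0$. Applying (1) along a subsequence on which $\tau_M(y^*)\to0$ gives $B(y^*)\ge\liminf_M V(M)=C(x^*)$, and weak duality again yields the conclusion of Theorem 3.2.

(c) Inequality (1) is sharp, and without transversality a point of $Y^*(\infty)$ need not be optimal. Take $n_i=1$, $m_i=2$, $c_i=0$, $u_i=1$ and

$$A_{ii}=\binom{-1}{1},\qquad A_{i+1,i}=\binom{1}{0},\qquad b_1=\binom{-1}{1},\qquad b_i=\binom{0}{1}\quad(i\ge2).$$

The point $x=(1,1,\dots)$ is feasible, $V(N)=0$, and conditions (i) and (ii) hold. An optimum of (D($N$)) is given by $y_{i1}=(1,0)'$ for $i<N$, $y_{N1}=(1,1)'$ and $y_{i2}=0$ for all $i$. The limit $y$ of these optima has $B(y;M)=-1$ and $\tau_M(y)=1$ for every $M$. So (1) holds with equality, and $y$ is worse than the feasible solution $0$ of (D).

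## 4. An application to production planning

Romeijn, Smith and Bean apply their theorem to the problem

$$\text{(Q)}\qquad\min\ \sum_{i=1}^\infty\alpha^{i-1}(k_iP_i+h_iI_i)$$

subject to

$$I_{i-1}+P_i-I_i\ge d_i,\qquad 0\le P_i\le\bar P_i,\qquad 0\le I_i\le\bar I_i\qquad(i=1,2,\dots).$$

Here $P_i$ is production, $I_i$ is inventory with $I_0=0$, $d_i$ is demand, and $0<\alpha<1$. Their hypotheses are as follows.

**Assumptions.**

(Q1) $\sigma=\inf_i(\bar P_i-d_i)>0$.

(Q2) The capacities $\bar P_i,\bar I_i\ge0$ are bounded uniformly in $i$.

(Q3) $0\le k_i,h_i\le G\gamma^i$ for all $i$, where $G<\infty$ and $0<\gamma<1/\alpha$.

With $x_i=(P_i,I_i)'$, this is an instance of (P) in which $A_{ii}=(1\ \ {-1})$ and $A_{i+1,i}=(0\ \ 1)$. Write $y_{i1}=w_i$ and $y_{i2}=(p_i,q_i)'$. The dual objective has terms $d_iw_i-\bar P_ip_i-\bar I_iq_i$, and the dual constraints are

$$w_i-p_i\le\alpha^{i-1}k_i,\qquad w_{i+1}-w_i-q_i\le\alpha^{i-1}h_i,\qquad w_i,p_i,q_i\ge0,$$

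where $w_{N+1}=0$ in (D($N$)). The estimate in the next proof comes from the appendix of the original paper. Applied directly to optimal solutions, it gives compactness and transversality together.

**Theorem 4.1** (Romeijn, Smith and Bean, 1992, Theorem 5.3). *Under* (Q1)–(Q3), *weak duality holds for* (Q) *and its dual, and both have optimal solutions, with equal values.*

**Proof.** The plan $P_i=\bar P_i$, $I_i=0$ is feasible, and (Q2) and (Q3) give Assumption B. Condition (i) of Theorem 3.2 follows from (Q2), and condition (ii) from Remark (a). It remains to find $y^*$ as in (iii).

Take an optimum of (D($N$)) and lower each $p_i$ and $q_i$ to its least feasible value. The result is still optimal, and it has $p_i\le w_i$ and $q_i\le w_{i+1}$. Put $L=\sum_{i=1}^\infty\alpha^{i-1}k_i\bar P_i<\infty$. Since the costs are nonnegative,

$$0\le V(N)\le\sum_{i=1}^N\bigl(d_iw_i-\bar P_i(w_i-\alpha^{i-1}k_i)\bigr)\le L-\sigma\sum_{i=1}^Nw_i .$$

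Thus $\sum_{i=1}^N w_i\le L/\sigma$, and every coordinate of this optimum lies in $[0,L/\sigma]$. By compactness these optima have an accumulation point $y^*\in Y^*(\infty)$. Every partial sum of its prices $w_i^*\ge0$ is at most $L/\sigma$, so $w_i^*\to0$. $\square$

## 5. Conclusions

The strong duality theorem of Romeijn, Smith and Bean reduces to inequality (1): the first $M$ periods of a longer dual optimum earn at least $V(M)$, less the cost of repairing one period's constraint. This inequality involves only finitely many periods, so it passes to accumulation points. Under uniformly bounded data, transversality sends the repair cost to zero, and weak duality then gives optimality and equality of values.
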